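\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Isp}{I_{\rm sp}}
\newcommand{\Iav}{I_{\rm av}}
\newcommand{\vt}{\vartheta}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bn}{\mathbf{n}}

\title{A sharp lower bound on the information left in a gain-modulated neuronal population after averaging across a discrete stimulus dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Del Prete and Treves have studied neurons tuned to the direction of a movement, with a gain set by its type. Their first order formula, valid for large noise, implies that averaging the activity distribution across $p$ types leaves at least a fraction $1/p$ of the directional information available at fixed type. Here we ask which fraction is guaranteed when no expansion is made.

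We consider $p\ge2$ equiprobable types, $M\ge2$ equiprobable directions, and baselines that do not depend on the type. The noise is independent and gaussian, and the rates may be thresholded at zero provided that baselines and tuning curves are non-negative. Population size, noise level, tuning curves and non-negative gains are otherwise arbitrary. We prove that the smallest possible fraction is $1/(p\ln M)$, up to absolute constants. For fixed $p$ and $M\to\infty$ it is asymptotic to $\gamma_p/\ln M$, where
\[
\gamma_p=\min_{1\le k<p}\frac{(k+1)\ln(1+1/k)}{p-k}.
\]
A single neuron with suitably chosen gains reaches this limit. For a continuous direction no fixed fraction is guaranteed, and the same constant governs the optimal bound when the information is small. Finally, for gaussian rates and two directions, we show that type-dependent baselines lower the worst fraction to between $c/p^2$ and $C\ln p/p^2$.
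\end{abstract}

\section*{Introduction}

The information that a population of neurons carries about one feature of a stimulus depends on what is done with the other features. They can be held fixed, or they can be left to vary unrecorded, in which case they act as a source of noise shared by all the cells. Analytical studies of population coding have often dealt with a single feature, discrete or continuous, and with limiting values of the noise or of the population size \cite{samengo,brunel,kang}.

Del Prete and Treves \cite{dpt} introduced a model with two features, the direction and the type of an arm movement. They were motivated by recordings in which the type changes the amplitude of the directional tuning much more than the preferred direction, and in which pooling four types removes about half of the directional information. In their model each neuron has a random gain $\varepsilon\in[0,1]$ for each of $p$ types. Call $\Isp$ the \emph{specific} information about direction, obtained at fixed type, and $\Iav$ the \emph{averaged} information, obtained after pooling. They expanded both to second order in the population size, for large noise. The first order terms give
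\begin{equation}
\frac{\langle\Iav\rangle}{\langle\Isp\rangle}\simeq
1-\frac{p-1}{p}\,\frac{\langle\varepsilon^2\rangle-\langle\varepsilon\rangle^2}{\langle\varepsilon^2\rangle}\ \ge\ \frac1p ,
\label{first}
\end{equation}
where the brackets denote the average over the random parameters. The value $1/p$ is approached when most gains vanish.

Does a bound of this kind hold outside the range of the expansion? Can a large population hide the direction better than a single cell? Does the answer depend on the resolution with which the direction is sampled?

General principles say little here. Since the type is independent of the direction, $\Isp-\Iav$ is the information between type and direction given the response. Hence
\begin{equation}
\Isp-\ln p\le\Iav\le\Isp
\label{general}
\end{equation}
(see \cite{prasad} for the second inequality). The lower bound is empty when $\Isp\le\ln p$. It cannot be improved without assumptions on the code, because types that permute the directions can erase the information completely.

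We know of two related lines of work, both on additive nuisance variables. Barletta and Dytso \cite{barletta} bound from below the Fisher information of a gaussian mixture with a given number of components, when all components are shifted by the same vector. Madiman, Wang and Woo \cite{madiman} prove entropy analogues of the Cauchy--Davenport inequality for noiseless sums. With gain modulation each type is shifted by a different vector, so these results do not apply. We do borrow the classical idea behind $|A+B|\ge|A|+|B|-1$ for sets of real numbers: when a finite set is shifted, its extreme point lands outside the set, and a progression exposes only that point.

We first construct a neuron for which $\Iav/\Isp$ is at most of order $1/(p\ln M)$, where $M$ is the number of equiprobable directions. We then prove that no population in the model, of any size and at any noise level, can do worse by more than an absolute factor. Next we find the exact constant for each $p$ as $M\to\infty$. We close by showing that the order $1/p$ is lost if the type may also change the baseline.

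\section*{The gaussian and the {\it tg} model}

The type $s$ is uniform on $\{1,\dots,p\}$, with $p\ge2$, and independent of the direction $\vt$. We measure rates in units of the standard deviation of the noise. The rate of neuron $i=1,\dots,N$ is
\begin{equation}
\eta_i=T\big(\eta_i^f+\varepsilon_s^i f_i(\vt)+Z_i\big),\qquad f_i(\vt)=\bar\eta_i(\vt)-\eta_i^f .
\label{model}
\end{equation}
The $Z_i$ are independent standard gaussians, $\varepsilon_s^i\in[0,1]$ is the gain, $\eta_i^f$ is the baseline, and the tuning curve $\bar\eta_i$ is any bounded measurable function. In the gaussian model $T(y)=y$. In the thresholded gaussian ({\it tg}) model $T(y)=\max(y,0)$, and we assume $\eta_i^f\ge0$ and $\bar\eta_i\ge0$. The choice $\bar\eta_i=\eta^0\cos^{2m}((\vt-\vt_i^0)/2)$ gives the two models evaluated in \cite{dpt}. Unless stated otherwise, everything below holds for both.

Let $P_\vt^s$ be the distribution of $\eta=\{\eta_i\}$ given $\vt$ and $s$. Dropping an index means averaging over it. With $D$ the relative entropy in nats,
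\[
\Isp=\frac1p\sum_s\E_\vt D(P_\vt^s\|P^s),\qquad \Iav=\E_\vt D(P_\vt\|P).
\]
Replacing $P$ or $P^s$ by any other distribution can only increase these expressions. For $M\ge2$ equiprobable directions, that is for a resolution $2\pi/M$, we define
\[
\kappa(p,M)=\inf\ \Iav/\Isp ,
\]
where the infimum runs over all $N$ and all gains, baselines and tuning curves with $\Isp>0$. A lower bound on $\kappa$ holds for each realization of the gains, so it also holds for the quenched averages of \cite{dpt}.

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. We write $h$ for the binary entropy, and $\phi,\Phi$ for the standard normal density and distribution function. Let $x_s(\vt)$ be the vector with entries $\varepsilon_s^if_i(\vt)$, and put
\[
\delta_s(\vt,\vt')=|x_s(\vt)-x_s(\vt')|,\qquad
U(\vt,\vt')=\frac1p\sum_s\min\big(1,\delta_s(\vt,\vt')^2\big).
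\]

We shall use four properties of the noise.

\begin{itemize}
\item[(a)] $D(P_\vt^s\|P_{\vt'}^s)\le\delta_s^2/2$. This is an equality for gaussian rates, and thresholding cannot increase $D$.

\item[(b)] For a unit vector $\be$ and given $\vt,s$, the variable $X=\be\cdot\eta$ is a $1$-Lipschitz function of $\{Z_i\}$. The gaussian Poincar\'e and concentration inequalities \cite{blm} give ${\rm Var}\,X\le1$ and $\E\exp(\beta(X-\E X))\le\exp(\beta^2/2)$ for all real $\beta$.

\item[(c)] For $0<|\beta|\le1$, and for $x\ge0$ in the {\it tg} model,
\[
\frac12\le\frac{d}{dx}\E\,T(x+Z)\le1,\qquad
\frac1\beta\frac{d}{dx}\ln\E\, e^{\beta T(x+Z)}\ge\frac13 .
\]
In the gaussian model both expressions equal $1$. In the {\it tg} model the first is $\Phi(x)$. The second is the probability of $x+Z>0$ under the weight $e^{\beta T}$, and the odds of this event are
\[
\frac{\int_0^\infty e^{\beta y+xy-y^2/2}dy}{\int_{-\infty}^0e^{xy-y^2/2}dy}\ge2\sqrt e\,\Phi(-1)>\frac12 .
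\]

\item[(d)] Consider a sequence of populations, each with a list of mean input vectors of the same finite length. Suppose that each distance between two of the vectors either stays bounded or diverges. Call \emph{clusters} the classes of vectors at bounded distance. Then the cluster can be decoded from $\eta$ with vanishing error probability.

Indeed, project $\eta$ on the line joining two vectors at distance $d$. By (b) and (c) the two means differ by at least $d/2$ and the variances are at most $1$. Chebyshev's inequality gives a test with error $O(d^{-2})$, and finitely many such tests identify the cluster.
\end{itemize}

\section*{Evaluation of the information loss for a single neuron}

We choose the gains so that turning to the preferred direction has the same effect as passing to the next type. Fix $1\le k<p$, put $\ell=p-k$, and take $0<\rho<1$. Consider one neuron with
\[
\varepsilon_s=\rho^{s-1}\ \ (s\le\ell),\qquad \varepsilon_s=0\ \ (s>\ell),\qquad
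\eta^f=\rho^{1/2-\ell},\qquad \bar\eta(\vt)=(1-\rho)\,\eta^f\cos^{2m}(\vt/2),
\]
and let the directions be the $M$ multiples of $2\pi/M$. As $m\to\infty$, $f(\vt)$ tends to $-\rho\eta^f$ at the preferred direction $\vt=0$, and to $-\eta^f$ at all the others.

Define levels $z_j=\rho^{j-\ell-1/2}$ for $j\le\ell$, and $z_{\ell+1}=0$. In the limit $m\to\infty$ the mean input is $\eta^f-z_j$, with an error of at most $\sqrt\rho$, where
\[
j=\begin{cases}s&\text{if }s\le\ell,\ \vt\ne0,\\ s+1&\text{if }s\le\ell,\ \vt=0,\\ \ell+1&\text{if }s>\ell.\end{cases}
\]
Now let $\rho\to0$. The error vanishes and the levels move infinitely far apart, so by (d) the response becomes equivalent to $j$, up to errors that vanish in total variation. The information about an $M$-valued variable is uniformly continuous in total variation. Hence $\Isp$ and $\Iav$ converge to the values they take when $j$ is the response.

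Each of the first $\ell$ types reveals whether $\vt=0$, and the other types reveal nothing. After pooling, the levels $1,\dots,\ell+1$ have probabilities
\[
\tfrac1p(1,1,\dots,1,k)\quad\text{for }\vt\ne0,\qquad
\tfrac1p(0,1,\dots,1,k+1)\quad\text{for }\vt=0 .
\]
Using the first of these distributions in place of $P$, we obtain in the limit
\begin{equation}
\Isp=\frac{p-k}{p}\,h(1/M),\qquad
\Iav\le\frac{k+1}{pM}\ln\Big(1+\frac1k\Big).
\label{example}
\end{equation}
Optimizing over the integer $k$ gives the following.

\begin{result}
For all $p,M\ge2$,
\[
\kappa(p,M)\le\frac{\gamma_p}{Mh(1/M)}\le\frac{\gamma_p}{\ln M},
\qquad \gamma_p=\min_{1\le k<p}\frac{(k+1)\ln(1+1/k)}{p-k}.
\]
\end{result}

The choice $k=1$ gives $\gamma_p\le2\ln2/(p-1)$. Since $1<(k+1)\ln(1+1/k)\le1+1/k$, the choice $k\approx\sqrt p$ shows that $p\gamma_p\to1$. With four types and eight directions the fraction retained can be below $0.16$, whereas eq.~(\ref{first}) never goes below $0.25$.

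The logarithmic loss also occurs with random gains. Take $\eta^f=\rho^{-1/2}$, and let the gains be independent, equal to $1$ with probability $q$ and to $0$ otherwise. In the same limit $\langle\Isp\rangle=qh(1/M)$. Eq.~(\ref{example}) with $k=p-1$ gives
\[
\langle\Iav\rangle\le\frac{pq}{M}\ln\frac{p}{p-1}+O(q^2).
\]
For small $q$ the ratio of the quenched averages is therefore below $2\ln2/\ln M$.

\section*{The lower bound for an arbitrary population}

It is convenient to work with the triangular discrimination
\[
\Delta(Q,Q')=\int\frac{(Q-Q')^2}{Q+Q'} .
\]
It is convex and at most $2$. It lies between $\int(\sqrt Q-\sqrt{Q'})^2$ and twice this integral, so
\begin{equation}
\Delta(Q,Q'')\le4\Delta(Q,Q')+4\Delta(Q',Q'').
\label{triangle}
\end{equation}
For any statistic $g$ the Cauchy--Schwarz inequality gives
\begin{equation}
\Delta(Q,Q')\ge\frac{(\E_Qg-\E_{Q'}g)^2}{\E_Qg^2+\E_{Q'}g^2}.
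\label{test}
\end{equation}
We also need a familiar comparison with relative entropy (cf.\ \cite{birge}):
\begin{equation}
\frac12\,\frac{(u-1)^2}{u+1}\le u\ln u-u+1\le(2+\ln_+u)\frac{(u-1)^2}{u+1},\qquad u\ge0 .
\label{compare}
\end{equation}
The left inequality follows from Taylor's formula, and the right one from $\ln u\le u-1$. In particular $\Delta\le2D$.

\subsection*{Two directions}

The main step is to show that for any two directions
\begin{equation}
\Delta(P_\vt,P_{\vt'})\ge\frac{10^{-7}}{p}\,U(\vt,\vt').
\label{pair}
\end{equation}

Assume $U>0$. Split the neurons with $f_i(\vt)\ne f_i(\vt')$ into two groups, according to whether $|f_i(\vt)|\ge|f_i(\vt')|$. Since $\min(1,\cdot)$ is subadditive, one group alone accounts for at least half of $U$. Exchanging $\vt$ and $\vt'$ if necessary, we may assume that $|f_i(\vt)|\ge|f_i(\vt')|$ in this group, and we ignore all other neurons. Put
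\[
v_{si}=\varepsilon_s^i|f_i(\vt)|,\qquad r_i=1-\frac{f_i(\vt')}{f_i(\vt)}\in(0,2],\qquad d_{si}=r_iv_{si}.
\]
Then
\[
V^2:=\frac1p\sum_s\min(1,|d_s|^2)\ge U/2 .
\]
The structure of the model enters through the fact that the relative change $r_i$ does not depend on the type.

Define the centered and oriented rates
\[
Y_i={\rm sign}(f_i(\vt))\,\big[\eta_i-\E\,T(\eta_i^f+Z)\big],
\]
and write $\E_s$, $\E_s'$ for expectations given $(\vt,s)$ and $(\vt',s)$. For the same type and the same noise, each $Y_i$ is at least as large under $\vt$ as under $\vt'$. Property (b) holds for $Y$. By (c), every unit vector $\be$ with non-negative entries satisfies
\begin{gather}
\tfrac12\,\be\cdot v_s\le\E_s[\be\cdot Y]\le\be\cdot v_s,\qquad
|\E_s'[\be\cdot Y]|\le\be\cdot v_s,\qquad
(\E_s-\E_s')[\be\cdot Y]\ge\tfrac12\,\be\cdot d_s,
\label{means}\\
\E_s'\exp(\be\cdot Y)\le\exp(-\be\cdot d_s/3)\ \E_s\exp(\be\cdot Y).
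\label{mgf}
\end{gather}

When the amplitudes are moderate, a linear statistic will be enough. When they are large, the direction must be read from the types with the most extreme responses. These types may differ from one group of neurons to another, and the following lemma shows that the contributions of the groups can still be added. It is proved in the appendix.

\begin{lemma}
Let $t=\ln(4p)$. Let $\be_1,\dots,\be_n$ be unit vectors with non-negative entries and disjoint supports, and let $R_j=\max_s\be_j\cdot v_s>0$. Suppose that $\sum_jR_j^{-2}\le(16t)^{-2}$. Suppose also that there are $w_j>0$, with $W^2=\sum_jw_j^2\le1$, such that
\[
\be_j\cdot d_s\ge w_j\,\frac{\be_j\cdot v_s}{R_j}\qquad\text{for all }s,j .
\]
Then $\Delta(P_\vt,P_{\vt'})\ge10^{-5}\,W^2/p$.
\end{lemma}

Put $L=140\,p^{1/4}$, so that $L\ge64t$. Call a neuron \emph{fast} if $r_i\ge V/L$, and \emph{slow} otherwise. One of the two classes alone accounts for at least half of $V^2$.

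Suppose first that this is the fast class, and restrict all vectors to it. Let $\bar d=p^{-1}\sum_sd_s$ and $\be=\bar d/|\bar d|$. The vectors $d_s$ have non-negative entries, so
\[
|\bar d|^2\ge\frac1{p^2}\sum_s|d_s|^2\ge\frac{V^2}{2p},\qquad
\be\cdot d_s\ge\frac VL\,\be\cdot v_s .
\]
If $\max_s\be\cdot v_s>L$, Lemma 1 applies with $n=1$ and $w_1=V$. Otherwise $p^{-1}\sum_s(\be\cdot v_s)^2\le L^2|\bar d|/V$. Taking $g=\be\cdot Y$ in eq.~(\ref{test}), and using (b) and eq.~(\ref{means}), we get
\[
\Delta(P_\vt,P_{\vt'})\ge\frac{|\bar d|^2}{8(1+L^2|\bar d|/V)}
\ge\frac{V^2}{16p\,(1+140^2/\sqrt2)}\ge10^{-6}\,\frac{V^2}{p}.
\]
The second step uses that the middle expression increases with $|\bar d|$.

Suppose now that it is the slow class. Divide it into blocks $j=1,2,\dots$ defined by
\[
2^{-j}V/L\le r_i<2^{1-j}V/L .
\]
Let $R_j$ be the largest norm of a vector $v_s$ restricted to block $j$. When $R_j>0$, let $\be_j$ be the direction of that restricted vector, so that $R_j=\max_s\be_j\cdot v_s$. The numbers $w_j=2^{-j}VR_j/L$ satisfy the displayed hypothesis of Lemma 1. Each $d_s$ has norm at most $2w_j$ on block $j$, and therefore $\sum_jw_j^2\ge V^2/8$.

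Discard the blocks with $R_j\le2^{j/2}L/4$. They contribute at most $\sum_j2^{-j}V^2/16=V^2/16$ to this sum. The remaining blocks have
\[
\sum_jw_j^2\ge V^2/16,\qquad \sum_jR_j^{-2}\le16/L^2\le(16t)^{-2}.
\]
Reduce the $w_j$ by a common factor until $W^2=V^2/16$, and apply Lemma 1.

In every case $\Delta(P_\vt,P_{\vt'})\ge10^{-5}V^2/(16p)$. Since $V^2\ge U/2$, eq.~(\ref{pair}) follows.

\subsection*{Many directions}

Let $\vt$ and $\vt'$ be independent directions with the same arbitrary distribution. By eqs.~(\ref{triangle}) and (\ref{compare}), $\E\,\Delta(P_\vt,P_{\vt'})\le16\Iav$. At fixed type, (a) gives $\Delta(P_\vt^s,P_{\vt'}^s)\le2\min(1,\delta_s^2)$. Convexity and eq.~(\ref{pair}) now yield
\begin{equation}
\frac1p\sum_s\E_\vt\Delta(P_\vt^s,P^s)\le2\,\E\,U(\vt,\vt')\le Cp\,\Iav .
\label{deltasp}
\end{equation}
For $M$ equiprobable directions we have $P_\vt^s\le MP^s$. Eq.~(\ref{compare}) then gives $\Isp\le(2+\ln M)\,Cp\,\Iav$.

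For a continuous direction the likelihood ratio need not be bounded in this way, and we use the finite number of types instead. Consider three distributions of $(\vt,s,\eta)$. The first, $Q_1$, is the true one. Under $Q_2$ the pair $(\vt,\eta)$ has its true distribution, and $s$ is drawn from the posterior $P(s|\eta)$. Under $Q_0$ the pair $(s,\eta)$ has its true distribution, and $\vt$ is drawn independently. Then
\[
\Isp-\Iav=D(Q_1\|Q_2),\qquad dQ_1/dQ_2\le1/P(s|\eta).
\]
The left side of eq.~(\ref{deltasp}) is $\Delta(Q_1,Q_0)$, and $\Delta(Q_2,Q_0)\le2\Iav$. Hence the measure $\nu=(Q_1-Q_2)^2/(Q_1+Q_2)$ has total mass $|\nu|\le Cp\,\Iav$.

Since $\nu\le Q_1+Q_2$, and both distributions have the true marginal on $(s,\eta)$, we also have $\int d\nu/P(s|\eta)\le2p$. Eq.~(\ref{compare}) and Jensen's inequality give
\[
D(Q_1\|Q_2)\le\int\Big(2+\ln\frac1{P(s|\eta)}\Big)d\nu\le|\nu|\Big[2+\ln\Big(1+\frac{2p}{|\nu|}\Big)\Big].
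\]
The last expression increases with $|\nu|$. Together with Result 1, this proves the following.

\begin{result}
There are absolute constants $c,C>0$ such that, for all $p,M\ge2$,
\[
\frac{c}{p\ln M}\le\kappa(p,M)\le\frac{2\ln2}{(p-1)\ln M}.
\]
For any distribution of the direction, every population of the form (\ref{model}) satisfies
\[
\Isp\le Cp\,\Iav\ln(e+1/\Iav).
\]
\end{result}

\section*{The limit of fine resolution}

We now show that the constant $\gamma_p$ of Result 1 is exact. The logarithm comes from rare directions that displace some types very far. We first find the smallest contribution that such a direction can make to $\Iav$.

\subsection*{The cost of a large displacement}

\begin{lemma}
Given $p$ and $0<\gamma<\gamma_p$, there are $R\ge1$ and $\tau>0$ with the following property, for every population. If $\ell$ types satisfy $\delta_s(\vt,\vt_0)>R$, and $Q$ is within $\tau$ of $P_{\vt_0}$ in total variation, then $D(P_\vt\|Q)\ge\gamma\ell/p$.
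\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $R\to\infty$ and $\tau\to0$. Write $u_s=x_s(\vt_0)$ and $y_s=x_s(\vt)$. Passing to a subsequence, we may assume that the same $\ell\ge1$ types are displaced by more than $R$. We may also assume that each distance between two of these $2p$ vectors is bounded or diverges, both in the whole population and within each of the three classes of neurons considered below. We write $\sim$ for ``at bounded distance''.

Suppose that some $y_s$ is at diverging distance from every $u_{s'}$. By (d) there is then an event with probability at least $1/p-o(1)$ under $P_\vt$ and $o(1)$ under $Q$. This forces $D(P_\vt\|Q)\to\infty$, which is impossible for counterexamples. Hence
\begin{equation}
\text{for each $s$ there is an $s'$ with }y_s\sim u_{s'} .
\label{matched}
\end{equation}

Call a diagonal matrix $K$ with entries in $[0,1]$ a \emph{contraction}. It preserves the relation $\sim$, and it satisfies $|x-Kx|\le|x-K^nx|$ for $n\ge1$. Therefore a map induced by $K$ on a set of clusters has no cycles other than fixed points.

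We claim that $y_s\sim Ku_s$ for all $s$, for a single contraction $K$. We construct it on three classes of neurons.
\begin{itemize}
\item Where $f_i(\vt)f_i(\vt_0)<0$, we have $|y_{si}|\le|y_{si}-u_{s'i}|$ for all $s'$. By eq.~(\ref{matched}), each $y_s$ is bounded on this class. We set $K=0$ there.

\item Among the remaining neurons, consider those with $|f_i(\vt)|>|f_i(\vt_0)|$. On this class $u_s=K'y_s$ for a contraction $K'$. By eq.~(\ref{matched}), each cluster of the restricted vectors $y_s$ is the image under $K'$ of one of these clusters. There are finitely many of them, so $K'$ permutes them, and hence fixes them all. Thus $y_s\sim u_s$ on this class, and we set $K=1$ there.

\item On all other neurons $y_s=Ku_s$ holds exactly, with $K_{ii}=f_i(\vt)/f_i(\vt_0)$ and $0/0=1$.
\end{itemize}

By the claim and eq.~(\ref{matched}), $K$ maps the set of clusters of $\{u_s\}$ into itself. This map is not the identity, because $\ell\ge1$, and it has no cycles other than fixed points. Consequently some cluster has no preimage, and some fixed cluster has a preimage other than itself. Let $k$ be the number of types in this fixed cluster. Their displacements are bounded, so $\ell\le p-k$.

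Let $a_B$ and $b_B$ count the vectors $u_s$ and $y_s$, respectively, that belong to cluster $B$. By (d), data processing and the lower semicontinuity of relative entropy,
\[
\liminf D(P_\vt\|Q)\ge\frac1p\sum_B\Big(b_B\ln\frac{b_B}{a_B}-b_B+a_B\Big).
\]
Every term is non-negative. The cluster with no preimage has $b_B=0$ and contributes at least $1$. The fixed cluster has $a_B=k$ and $b_B\ge k+1$, and contributes at least $(k+1)\ln(1+1/k)-1$. The sum is therefore at least $\gamma_p(p-k)\ge\gamma_p\ell$, a contradiction.
\end{proof}

\subsection*{Evaluation of the constant}

Fix $\gamma<\gamma_p$ and take $R,\tau$ from Lemma 2. In this subsection the constants in $O(\cdot)$ depend only on $p$ and $\gamma$. If $\Iav>\min(\tau^2,\gamma)$, eq.~(\ref{general}) already gives $\Isp=O(\Iav)$. We assume the contrary.

Choose $\vt_0$ with $D(P_{\vt_0}\|P)\le\Iav$. By Pinsker's inequality, $P$ is within $\tau$ of $P_{\vt_0}$. Let
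\[
B_s=\{\vt:\delta_s(\vt,\vt_0)>R\},
\]
let $\alpha_s$ be its probability, and put $\bar\alpha=p^{-1}\sum_s\alpha_s$. Applying Lemma 2 with $Q=P$ and averaging over $\vt$, we obtain
\begin{equation}
\bar\alpha\le\Iav/\gamma .
\label{alpha}
\end{equation}

Let $I_s$ be the directional information for type $s$. A set in square brackets will mean that the direction is conditioned to lie in that set. The chain rule gives
\[
I_s\le h(\alpha_s)+(1-\alpha_s)I_s[B_s^c]+\alpha_sI_s[B_s].
\]

For the second term we use $P_{\vt_0}^s$ as the reference distribution. By (a), its average over $s$ is at most $\frac12R^2\,\E_\vt U(\vt,\vt_0)$. This is $O(\Iav)$ by eq.~(\ref{pair}), because $\E_\vt\Delta(P_\vt,P_{\vt_0})\le16\Iav$.

For the third term, eq.~(\ref{general}) gives $I_s[B_s]\le p\,\Isp[B_s]\le p\,(\Iav[B_s]+\ln p)$. We also have $\alpha_s\Iav[B_s]\le\Iav$. By eq.~(\ref{alpha}) the average of this term is $O(\Iav)$ as well. Hence
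\[
\Isp\le\frac1p\sum_sh(\alpha_s)+O(\Iav).
\]

Finally, $h(\alpha)\le\alpha\ln(e/\alpha)$, and the right side is concave and increasing on $[0,1]$. The average of $h(\alpha_s)$ is thus at most $(\Iav/\gamma)\ln(e\gamma/\Iav)$. With $M$ equiprobable directions each nonzero $\alpha_s$ is at least $1/M$, so this average is also at most $(\Iav/\gamma)(1+\ln M)$. We have reached the following conclusion.

\begin{result}
For $p\ge2$ and $0<\gamma<\gamma_p$ there is a constant $C_{p,\gamma}$ such that every population of the form (\ref{model}) satisfies
\begin{align}
\Isp&\le\Iav\big(\gamma^{-1}\ln M+C_{p,\gamma}\big)&&\text{for $M$ equiprobable directions},\nonumber\\
\Isp&\le\Iav\big(\gamma^{-1}\ln_+(1/\Iav)+C_{p,\gamma}\big)&&\text{for any distribution of the direction}.
\label{continuous}
\end{align}
In view of Result 1,
\[
\lim_{M\to\infty}\kappa(p,M)\ln M=\gamma_p .
\]
\end{result}

The constant is optimal in eq.~(\ref{continuous}) too, already for a direction uniform on the circle. In the single neuron example, replace the cosine power by the indicator of an arc of length $2\pi/M$. Eq.~(\ref{example}) is unchanged, and for large $M$ it contradicts eq.~(\ref{continuous}) with any $\gamma>\gamma_p$.

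\section*{Beyond the assumption of a common baseline}

Eq.~(\ref{first}) rests only on the fact that a change of direction moves the rate of a neuron in the same sense for all types. One might expect this fact to be enough for Result 2, but it is not. Let $\kappa'(p)$ be defined like $\kappa(p,2)$ in the gaussian model, with the baselines $\eta_i^f$ now allowed to depend on $s$. The displacements $\varepsilon_s^i(\bar\eta_i(\vt)-\bar\eta_i(\vt'))$ still lie in one orthant.

For a lower bound, take the type with the longest displacement $\delta$, and the half-space that bisects its two means. For this type the probability of the half-space changes by $2\Phi(\delta/2)-1\ge c\min(1,\delta)$ between the two directions. For no other type does it change in the opposite sense. Eq.~(\ref{test}) gives $\Delta(P_\vt,P_{\vt'})\ge cU/p^2$, and the argument leading to Result 2 gives $\kappa'(p)\ge c/p^2$.

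For an upper bound, we use the standard fact that a fine lattice of gaussians is almost flat, and we keep the extreme types at rest. The case $p=2$ is trivial, so let $p\ge3$ and number the types from $0$ to $p-1$. Put
\[
a=(\ln p)^{-1/2},\qquad \Lambda=(p-1)a,\qquad \chi(y)=\min(y,\Lambda-y)_+/\Lambda .
\]
Take one neuron with $\varepsilon_s=\chi(sa)$ and $\eta_s^f=sa/(1-\varepsilon_s)$, and let $\bar\eta$ take the values $0$ and $u$. The two means for type $s$ are $sa$ and $sa+u\varepsilon_s$. As $u\to0$ each information is $u^2/8$ times the corresponding Fisher information, to leading order. Thus
\[
\frac{\Iav}{\Isp}\to\frac{\int G^2/F}{\sum_s\varepsilon_s^2},\qquad
F(y)=\sum_{s=0}^{p-1}\phi(y-sa),\qquad G(y)=\sum_{s=0}^{p-1}\varepsilon_s\phi'(y-sa).
\]
The denominator is at least $cp$.

Outside $[0,\Lambda]$ we have $\varepsilon_s\le|y-sa|/\Lambda$. The Cauchy--Schwarz inequality gives $G^2/F\le\Lambda^{-2}\sum_s(y-sa)^4\phi(y-sa)$, which contributes at most $3p/\Lambda^2$ to the integral.

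Inside $[0,\Lambda]$ we have $F\ge c/a$, and
\[
G(y)=\sum_{s\in\mathbb Z}\big(\chi(sa)-\chi(y)\big)\phi'(y-sa)+\chi(y)\sum_{s\in\mathbb Z}\phi'(y-sa).
\]
The first sum has modulus at most $C/(a\Lambda)$, since $\chi$ is $\Lambda^{-1}$-Lipschitz. By Poisson summation the second has modulus at most $Ca^{-2}\exp(-2\pi^2/a^2)\le C/(a\Lambda)$. This region therefore contributes at most $C/(a\Lambda)\le Cp/\Lambda^2$. The limiting ratio is at most $C/\Lambda^2$, which gives the following.

\begin{result}
In the gaussian model with two equiprobable directions and type-dependent baselines,
\[
\frac{c}{p^2}\le\kappa'(p)\le\frac{C\ln p}{p^2}.
\]
\end{result}

\section*{Discussion}

We have determined how much directional information can be removed by pooling movement types that act on the gain alone. At fixed resolution, the order $1/p$ suggested by the expansion of \cite{dpt} holds for every population size and noise level. Refining the resolution costs a further factor $\ln M$, which the first order formula does not show. Large populations do not make the worst case substantially worse: a single neuron comes within an absolute factor of it, and reaches it as $M\to\infty$.

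The guarantee depends on how the type acts. With two directions and gaussian rates it is of order $1/p$ if the type changes the gain, and of order $1/p^2$, up to a logarithm, if it also changes the baseline. There is no guarantee if the type changes the preferred direction, since two types that exchange the two directions give $\Iav=0$.

Three points are not settled by our analysis:
\begin{itemize}
\item the absolute constant in the lower bound of Result 2 is far too small for a comparison with data, and we know the exact constant only in the limit $M\to\infty$;
\item for independent random gains the lower bound holds, and neither the factor $1/p$ nor the factor $1/\ln M$ can be dropped, but our example attains their product only with specially chosen gains;
\item the two bounds of Result 4 differ by a factor $\ln p$.
\end{itemize}

\appendix
\section{Detailed proof of Lemma 1}

Put $\mu_{sj}=\E_s[\be_j\cdot Y]$. By eq.~(\ref{means}) and the hypotheses,
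\begin{equation}
\max_s\mu_{sj}\ge R_j/2,\qquad R_j\ge16t,\qquad
\mu_{sj}\ge R_j/8\ \Longrightarrow\ \be_j\cdot d_s\ge w_j/8 .
\label{basic}
\end{equation}

\paragraph{Grouping the blocks.}
Start from $J_1=\{1,\dots,n\}$. As long as $J_k$ is not empty, define
\[
\Psi_k=\max_s\sum_{j\in J_k}w_j(\mu_{sj}-R_j/4)_+ ,
\]
choose a maximizing type $s_k$, and put
\[
A_k=\{j\in J_k:\mu_{s_kj}>R_j/4\},\qquad J_{k+1}=J_k\setminus A_k,\qquad \omega_k^2=\sum_{j\in A_k}w_j^2 .
\]
By eq.~(\ref{basic}), $\Psi_k\ge\max_{j\in J_k}w_jR_j/4>0$. Thus $A_k$ is not empty. Moreover no type is chosen twice, because $s_k$ scores zero on $J_{k+1}$. The sets $A_k$ therefore partition $\{1,\dots,n\}$ into at most $p$ groups, and $\sum_k\omega_k^2=W^2$. Since $\omega_k^2\le\max_{j\in J_k}(w_jR_j)^2\sum_jR_j^{-2}$, we also have
\begin{equation}
\Psi_k\ge4t\,\omega_k .
\label{psi}
\end{equation}

Define
\[
\bn_k=\frac1{\omega_k}\sum_{j\in A_k}w_j\be_j,\qquad
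\xi_{sk}=\sum_{j\in A_k}w_j(\mu_{sj}-R_j/4).
\]
The $\bn_k$ are unit vectors with non-negative entries and disjoint supports. We have $\xi_{sk}\le\Psi_k$, with equality for $s=s_k$. Say that type $s$ \emph{leads} group $k$ if $\xi_{sk}\ge\Psi_k-t\omega_k$.

\paragraph{A leading type is displaced.}
If $s$ leads group $k$, then
\[
\sum_{j\in A_k}w_j(R_j/4-\mu_{sj})_+\le\Psi_k-\xi_{sk}\le t\omega_k .
\]
Each $j$ with $\mu_{sj}<R_j/8$ contributes at least $2tw_j$ to the left side. The $w_j$ of these indices thus sum to at most $\omega_k/2$, and their squares to at most $\omega_k^2/4$. Applying eq.~(\ref{basic}) to the other indices, we find
\begin{equation}
\bn_k\cdot d_s\ge\frac1{\omega_k}\cdot\frac18\cdot\frac34\,\omega_k^2=\frac3{32}\,\omega_k .
\label{moves}
\end{equation}

\paragraph{The groups led by one type have rapidly decreasing weights.}
Suppose that $s$ leads groups $k<l$. The sets $A_k$ and $A_l$ are disjoint subsets of $J_k$. By eq.~(\ref{psi}),
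\[
\Psi_k\ge\xi_{sk}+\xi_{sl}\ge\Psi_k-t\omega_k+3t\omega_l .
\]
Hence $\omega_l\le\omega_k/3$. Summing a geometric series, we obtain for every group $k$ led by $s$
\begin{equation}
\sum_{l>k,\ s\text{ leads }l}\omega_l\le\omega_k/2 .
\label{geometric}
\end{equation}

\paragraph{The statistic and its mean.}
Let
\[
g_k=\frac{\exp(\bn_k\cdot Y)}{\sum_s\E_s\exp(\bn_k\cdot Y)},\qquad
q_{sk}=\E_sg_k,\qquad g=\sum_k\omega_kg_k ,
\]
so that $\sum_sq_{sk}=1$. The mean $\E_s[\bn_k\cdot Y]$ equals $\xi_{sk}/\omega_k$ plus a term independent of $s$. By Jensen's inequality and (b), $\ln\E_s\exp(\bn_k\cdot Y)$ exceeds this mean by an amount between $0$ and $1/2$. If $s$ does not lead group $k$, it follows that
\begin{equation}
q_{sk}\le e^{1/2-t}\,q_{s_kk}\le\frac1{2p}.
\label{far}
\end{equation}
The leading types therefore carry at least half of $\sum_sq_{sk}$.

For every type $\E_s'g_k\le q_{sk}$. For a leading type, eqs.~(\ref{mgf}) and (\ref{moves}) and $\omega_k\le1$ give
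\[
\E_s'g_k\le q_{sk}\,e^{-\omega_k/32}\le q_{sk}(1-\omega_k/33).
\]
Consequently
\begin{equation}
\sum_s(\E_s-\E_s')g\ge W^2/66 .
\label{signal}
\end{equation}

\paragraph{The second moment.}
Given the type and the direction, the $g_k$ are independent. By (b), $\E_sg_k^2\le e^2q_{sk}^2$. Hence
\[
\E_sg^2\le(e^2-1)\sum_k\omega_k^2q_{sk}+\Big(\sum_k\omega_kq_{sk}\Big)^2 .
\]
We split the last sum according to whether $s$ leads group $k$. By eq.~(\ref{geometric}) and $q_{sl}\le1$,
\[
\Big(\sum_{k:\,s\text{ leads }k}\omega_kq_{sk}\Big)^2
\le\sum_{k:\,s\text{ leads }k}\omega_kq_{sk}\Big(\omega_k+2\sum_{l>k,\ s\text{ leads }l}\omega_l\Big)
\le2\sum_k\omega_k^2q_{sk}.
\]
The other part has at most $p$ terms. By eq.~(\ref{far}) and the Cauchy--Schwarz inequality, its square is at most $W^2/(4p)$. Summing over the types,
\[
\sum_s\E_sg^2\le\big[e^2-1+2\,(2+\tfrac14)\big]W^2\le11\,W^2 .
\]
The statistic $g$ is positive and non-decreasing in each $Y_i$, so $\E_s'g^2\le\E_sg^2$. Inserting these bounds and eq.~(\ref{signal}) in eq.~(\ref{test}), we conclude that
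\[
\Delta(P_\vt,P_{\vt'})\ge\frac{\big(W^2/(66p)\big)^2}{22\,W^2/p}\ge10^{-5}\,\frac{W^2}{p}.\qquad\qed
\]

\end{document}
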